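# A Complete Calculus and a Uniqueness Theorem for the Static Semantics of Finite Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static semantics of super logic programs is defined through a nonmonotonic modal logic. The disjunctive well-founded semantics D-WFS is defined through five program transformations, and is known to agree with a restricted version of it. We show that, for finite propositional programs, the gap between the two is exactly one further transformation: giving a new name to a disjunction that occurs under default negation.

The six transformations, used in both directions, convert two programs into each other if and only if their static completions have the same minimal models in the language without nested negation. For queries that are disjunctions of atoms or negated atoms, we then prove that the static semantics is the only semantics that accepts evident queries, is invariant under the six transformations, is sound for answer sets, and keeps its conclusions when a program is replaced by copies that consult each other. Finally, two more transformations yield a complete calculus for equivalence under the answer set semantics, also in the presence of hidden atoms.

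## 1 Introduction

For normal logic programs, the well-founded semantics [19] is the accepted skeptical reading of default negation. There is no such agreement once rule heads may contain disjunctions. Many extensions have been proposed, and the choice among them has rested largely on examples [14, 20].

Two proposals are closely related. Przymusinski's *static semantics* [17] is the least fixed point of an operator on modal theories. Brass, Dix and Przymusinski [7] developed it for *super logic programs*, gave it a Kripke-style description, and put it forward as a natural disjunctive counterpart of the well-founded semantics. *D-WFS* [3, 4] is the weakest semantics invariant under five elementary program transformations. It coincides with a restricted version of the static semantics [6], but the full static semantics is stronger. Its additional conclusions come from implications between default atoms, which those transformations cannot express.

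To single out one extension of the well-founded semantics, we would like to know:

1. which elementary rewriting steps account for all its conclusions;
2. whether the same steps account for all equivalences between programs;
3. whether any other semantics meets the same requirements.

We answer all three questions for the static semantics. The missing step is the familiar introduction of an auxiliary atom: add the rules $d\leftarrow a$ and $d\leftarrow b$ for a new atom $d$, and write $\mathit{not}\,d$ for $\mathit{not}\,a\wedge\mathit{not}\,b$. Every semantics that respects this step, the five transformations and the evident facts of a program must draw *all* static conclusions. Moreover, the resulting calculus is complete for having the same Kripke models.

In the other direction, a semantics that is sound for answer sets and respects the replication of a program can draw *only* static conclusions. This leaves exactly one semantics. D-WFS satisfies all of our postulates but one, and cautious answer set reasoning satisfies all but another.

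Section 2 fixes the notation and the transformations. Section 3 states the completeness theorem, and Section 4 the uniqueness theorem. Section 5 treats the distributive axiom for conjunction and the answer set semantics. Section 6 discusses related work, and Section 7 concludes. The proofs are collected in the appendices.

All programs in this paper are finite and propositional, and new atoms are always available.

## 2 Super Logic Programs and Their Transformations

### 2.1 Syntax

A *conjunction* is a finite set $E$ of atoms. We identify $\{p\}$ with $p$. For a set $C$ of conjunctions, $\mathit{Not}\,C$ stands for the conjunction of the literals $\mathit{not}\,E$ with $E\in C$.

**Definition 2.1 (Programs).** A *super program* is a finite set of rules
$$A\leftarrow B\wedge \mathit{Not}\,C,$$
where the head $A$ and the positive body $B$ are finite sets of atoms, and $C$ is a finite set of conjunctions. The head is read as a disjunction. The rule is a *constraint* if $A=\emptyset$, a *conditional fact* if $B=\emptyset$, and a *fact* if $B=C=\emptyset$.

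A program is *disjunctive* if it has no constraints and negates only single atoms. It is *normal* if, in addition, each head is a single atom.

Throughout, $\mathcal K$ is any one of four classes: normal programs, disjunctive programs, disjunctive programs with constraints, and super programs.

### 2.2 Static Completions and Kripke Models

Interpretations are sets of atoms. An *assumption set* $D$ is a set of conjunctions, namely those $E$ for which $\mathit{not}\,E$ is taken to be true. A rule is *active* under $D$ if $C\subseteq D$. The positive program $P/D$ consists of the parts $A\leftarrow B$ of the active rules, and $\mathrm{Min}(P,D)$ is the set of its minimal models.

An interpretation $M$ *avoids* $D$ if no member of $D$ is a subset of $M$. For a set $X$ of interpretations, $\Delta(X)$ is the largest assumption set avoided by all members of $X$. We write $P^N$ for $P/\Delta(\{N\})$. Thus $N$ is an *answer set* [10] if it is a minimal model of $P^N$.

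**Definition 2.2 (Kripke Models).** A *frame* is a finite nonempty directed graph in which every vertex, called a world, has a successor. A *Kripke model* of $P$ on a frame gives each world $w$ a label $M_w$ such that
$$M_w\in \mathrm{Min}(P,D_w),\qquad\text{where } D_w=\Delta(\{M_v : w\to v\}).$$
We write $O(P)$ for the set of all labels occurring in Kripke models of $P$.

The Kripke models on the one-point frame are the answer sets.

Let $\overline P$ be the static completion of $P$, that is, its least static expansion. A *reduced model* of $\overline P$ is the restriction of a model to the atoms and to the default negations of conjunctions. We regard it as a pair $(M,D)$. It is *minimal* if $M$ cannot be decreased while $D$ is kept fixed. We need only the following description of $\overline P$.

**Theorem 2.3 ([7, Theorem 4.3]).** *Let $\Omega(\mathcal N)=\bigcup_{D\in\mathcal N}\mathrm{Min}(P,D)$. Let $\Pi(X)$ consist of the sets $\Delta(Y)$, with $\emptyset\ne Y\subseteq X$, for which $P/\Delta(Y)$ has a model. Let $\mathcal N^\diamond$ be the greatest fixed point of $\Pi\circ\Omega$. Then $(M,D)$ is a reduced model of $\overline P$ iff $D\in\mathcal N^\diamond$ and $M$ is a model of $P/D$.*

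**Definition 2.4 (Queries).** A *query* is either a disjunction $A$ of atoms or a literal $\mathit{not}\,p$. It *holds* in $M$ if $M$ meets $A$, respectively if $p\notin M$. It is *evident* in $P$ if $P$ has a fact $A'\leftarrow$ with $A'\subseteq A$, respectively if $p$ occurs in no head of $P$. The set of queries entailed by $\overline P$ is denoted by $\mathrm{STATIC}(P)$.

As usual, other questions are asked by adding rules for a new answer atom.

**Proposition 2.5.**

1. *The minimal reduced models of $\overline P$ are the pairs $(M,\Delta(Y))$ with $\emptyset\neq Y\subseteq O(P)$ and $M\in\mathrm{Min}(P,\Delta(Y))$.*
2. *$P$ and $Q$ have the same Kripke models iff $\overline P$ and $\overline Q$ have the same minimal reduced models.*
3. *A query belongs to $\mathrm{STATIC}(P)$ iff it holds in every member of $O(P)$.*

*Proof.* See Appendix A. ∎

### 2.3 Program Transformations

The first five transformations are those of Brass and Dix [3, 4], written for super programs.

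**Definition 2.6 (Elementary Transformations).**

- **T1 (Unfolding).** Choose a rule $A\leftarrow B\wedge\mathit{Not}\,C$ and an atom $b\in B$. Replace the rule by all *resolvents*
$$A\cup(A'\setminus\{b\})\leftarrow\big((B\setminus\{b\})\cup B'\big)\wedge\mathit{Not}\,(C\cup C'),$$
where $A'\leftarrow B'\wedge\mathit{Not}\,C'$ is a rule of the program with $b\in A'$.
- **T2 (Tautologies).** Delete a rule with $A\cap B\neq\emptyset$.
- **T3 (Subsumption).** Delete a rule if another rule has $A'\subseteq A$, $B'\subseteq B$ and $C'\subseteq C$.
- **T4 (Positive reduction).** Remove $\mathit{not}\,E$ from a body if some atom of $E$ occurs in no head.
- **T5 (Negative reduction).** Delete a rule if another rule is a fact $A'\leftarrow$ such that $p\in C$ for every $p\in A'$.

**Definition 2.7 (Abbreviations and Convertibility).** Put $\mathrm{Def}(d,C)=\{d\leftarrow E: E\in C\}$.

- **T6 (Abbreviation).** Suppose that the atom $d$ does not occur in the finite set $C$ of conjunctions, and occurs in $R$ only in the literal $\mathit{not}\,d$. Replace $R\cup\mathrm{Def}(d,C)$ by the program obtained from $R$ by substituting $\mathit{Not}\,C$ for $\mathit{not}\,d$.

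Let $V$ be a finite set of atoms. We write $P\equiv_V Q$ if $P$ and $Q$ are joined by a finite chain of programs in $\mathcal K$, each step being one of T1–T6 in either direction, and no abbreviation atom $d$ lies in $V$.

**Example 2.8.** Consider the program of [7, Example 4.4]:
$$p\vee q\leftarrow\mathit{not}\,r,\qquad q\leftarrow\mathit{not}\,q,\qquad r\leftarrow q.$$
After the last rule is unfolded, none of T1–T5 applies, and D-WFS leaves $p$ undefined. However, $r$ is only another name for $q$. Eliminating it by T6 turns the first rule into $p\vee q\leftarrow\mathit{not}\,q$. This rule is deleted by T3, and $\mathit{not}\,p$ becomes evident.

**Remark 2.9.** It would suffice to allow T6 with one or two members in $C$. The case $C=\emptyset$ follows from T4. If $C$ is larger, introduce a new atom $e$ for two of its members, and use T1 backwards to replace them by $e$ in the definition of $d$. Then eliminate $d$ by induction, and finally eliminate $e$.

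## 3 Transformational Characterization of Static Completions

Our first main result is that T1–T6 generate all equivalences between programs that their Kripke models permit.

**Theorem 3.1 (Completeness of the Calculus).** *Fix $\mathcal K$ and a finite set $V$ of atoms. To every $P\in\mathcal K$ with atoms in $V$ one can assign a set $\mathrm{res}(P)\in\mathcal K$ of conditional facts over $V$ such that:*

1. *$P\equiv_V\mathrm{res}(P)$.*
2. *A query over $V$ belongs to $\mathrm{STATIC}(P)$ iff it is evident in $\mathrm{res}(P)$.*
3. *For $P,Q\in\mathcal K$ with atoms in $V$, the following are equivalent:*
   - *(a) $P\equiv_V Q$;*
   - *(b) $\overline P$ and $\overline Q$ have the same minimal reduced models;*
   - *(c) $\mathrm{res}(P)=\mathrm{res}(Q)$.*

*Proof.* See Appendix B. ∎

The fixed-point characterization in [7, Theorem 3.1] adds implications $\mathit{Not}\,C\to\mathit{not}\,E$ to the program. These implications are not rules. The proof shows that their effect can be obtained by introducing an abbreviation, changing its definition, and eliminating it again.

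**Example 3.2.** None of T1–T5 applies to the program
$$r\leftarrow\mathit{not}\,r,\qquad s\leftarrow\mathit{not}\,r\wedge\mathit{not}\,s,\qquad p\vee q\leftarrow\mathit{not}\,r,\qquad q\leftarrow\mathit{not}\,s.$$
Add the subsumed rule $q\leftarrow\mathit{not}\,r\wedge\mathit{not}\,s$, and abbreviate it to
$$q\leftarrow\mathit{not}\,d,\qquad d\leftarrow r,\qquad d\leftarrow s.$$
Every minimal model that contains $s$ also contains $r$, so T1–T3 allow us to drop $d\leftarrow s$. Eliminating $d$ now gives $q\leftarrow\mathit{not}\,r$. This rule subsumes the only rule for $p$, and $\mathit{not}\,p$ follows.

## 4 Axiomatic Characterization of the Static Semantics

Theorem 3.1 explains why the static conclusions must be drawn. To exclude further conclusions, we need a principle that separates well-founded from stable reasoning.

Suppose that several reasoners hold the same program. Each of them accepts $\mathit{not}\,E$ when $E$ fails for all the reasoners it consults. We require that each of them still reaches the conclusions of the original program.

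**Definition 4.1 (Replicas).** Let $G$ be a frame. Choose pairwise distinct atoms $p_w$, for the atoms $p$ under consideration and the worlds $w$ of $G$. Extend the subscript to sets of atoms and to queries. The *replica* $P[G]$ contains, for each world $w$ and each rule $A\leftarrow B\wedge\mathit{Not}\,C$ of $P$, the rule
$$A_w\leftarrow B_w\wedge\mathit{Not}\,\{E_v: E\in C,\ w\to v\}.$$

For example, the replica of $p\leftarrow\mathit{not}\,p$ along a cycle of length two consists of $p_0\leftarrow\mathit{not}\,p_1$ and $p_1\leftarrow\mathit{not}\,p_0$. The well-founded semantics treats these two programs alike, while the answer set semantics does not.

**Definition 4.2 (Postulates).** A *semantics* $S$ on $\mathcal K$ assigns a set $S(P)$ of queries to each $P\in\mathcal K$. It is *weaker* than $S'$ if $S(P)\subseteq S'(P)$ for all $P$. We consider the following postulates.

- **P1 (Evidence).** Every query evident in $P$ belongs to $S(P)$.
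- **P2 (Invariance).** A step T1–T5 does not change $S(P)$.
- **P3 (Abbreviations).** A step T6 does not change the answer to any query in which $d$ does not occur.
- **P4 (Replication).** If $q\in S(P)$, then $q_w\in S(P[G])$ for every replica $P[G]$ and every world $w$.
- **P5 (Soundness).** Every query in $S(P)$ holds in every answer set of $P$.

**Theorem 4.3 (Uniqueness).** *On each of the four classes $\mathcal K$:*

1. *$\mathrm{STATIC}$ is the weakest semantics satisfying P1–P3.*
2. *$\mathrm{STATIC}$ is the strongest semantics satisfying P4 and P5.*

*Hence $\mathrm{STATIC}$ is the only semantics satisfying P1–P5.*

*Proof.* See Appendix C. ∎

On normal programs, the static semantics is the well-founded semantics [17]. So the same five postulates that determine the well-founded semantics also determine its extension to disjunctive and super programs.

**Proposition 4.4 (Independence).** *On disjunctive programs, none of P1–P5 follows from the other four. In particular, D-WFS satisfies all of them except P3, and cautious answer set reasoning satisfies all of them except P4.*

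*Proof.* See Appendix C. ∎

## 5 The Distributive Axiom and Answer Sets

Two modifications of the static semantics are suggested in [7]. One adds the axiom $\mathit{not}(F\wedge F')\leftrightarrow\mathit{not}\,F\vee\mathit{not}\,F'$. The other leads to stable models. We treat both by extending the calculus. In this section, conversions take place in the class of super programs.

**Definition 5.1 (Further Transformations).**

- **T7 (Splitting).** Replace a rule containing $\mathit{not}\,E$ by the rules obtained by substituting $\mathit{not}\,p$ for this literal, one for each $p\in E$.
- **T8 (Contradictions).** Delete a rule whose body contains both $p$ and $\mathit{not}\,p$.

### 5.1 Functional Frames

The distributive axiom is valid on the *functional* frames, in which every world has exactly one successor. Let $\mathrm{DIST}(P)$ be the set of queries that hold in all labels of all Kripke models of $P$ on functional frames.

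**Theorem 5.2 (The Distributive Semantics).** *On super programs, $\mathrm{DIST}$ is the weakest semantics that satisfies P1–P3 and is invariant under T7. On each class $\mathcal K$, it is the strongest semantics that satisfies P5 and the restriction of P4 to functional frames.*

*Proof.* See Appendix D. ∎

Thus, if replication is accepted only along functional frames, the postulates still confine the semantics to the interval between $\mathrm{STATIC}$ and $\mathrm{DIST}$. The two ends differ. For the program
$$a\vee b\leftarrow,\qquad c\leftarrow\mathit{not}\,a,\qquad c\leftarrow\mathit{not}\,b,$$
the query $c$ belongs to $\mathrm{DIST}$. It does not belong to $\mathrm{STATIC}$, because two worlds labelled $\{a\}$ and $\{b\}$, each having both as successors, form a Kripke model.

### 5.2 A Complete Calculus for Answer Sets

**Theorem 5.3 (Completeness for Answer Sets).** *Let $P$ and $Q$ be super programs, and let $V$ be any finite set of atoms. The following are equivalent:*

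1. *$P$ can be converted into $Q$ by T1–T8, used in both directions, with no abbreviation atom in $V$.*
2. *There is a bijection $f$ from the answer sets of $P$ to those of $Q$ such that $f(M)\cap V=M\cap V$ for every answer set $M$ of $P$.*

*In particular, if $V$ contains all atoms of $P$ and $Q$, the programs are convertible iff they have the same answer sets.*

*Proof.* See Appendix D. ∎

Condition 2 is *visible equivalence* [12], with $V$ as the set of visible atoms.

## 6 Related Work

### 6.1 Transformation-Based Semantics

The method of defining a semantics by P1 and invariance under transformations is due to Brass and Dix [3, 4]. They proved that T1–T5 lead to a unique irreducible program, and that a query belongs to D-WFS iff it is evident in that program. Lemma A.2 below is essentially theirs. An efficient variant of their calculus for normal programs is given in [5].

The closest earlier result is the equivalence of D-WFS with a restricted static semantics [6]. There the static semantics is cut down to fit the calculus. Theorem 3.1 extends the calculus until it reaches the full semantics. Costantini and Lanzarone [8] compute the static semantics by a transformation phase followed by a separate fixed-point construction.

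The Kripke models and the implications between default atoms that we use come from [7].

### 6.2 Auxiliary Atoms and Copies of Programs

Transformation T6 is the propositional form of the device by which Lloyd and Topor [16] remove complex formulas from rule bodies. It belongs to the definition and folding rules of Tamaki and Sato [18]. The *correctness* of such rules in the presence of negation has been studied, for example, in [1, 15]. Our concern is their completeness.

The replica along a cycle of length two is essentially the doubled program of Kemp, Srivastava and Stuckey [13]. Postulate P4 extends that construction to arbitrary frames.

### 6.3 Other Disjunctive Well-Founded Semantics

Further proposals are developed or compared in [11, 14, 20]. By Theorem 4.3, any proposal that answers one of our queries differently from the static semantics gives up one of P1–P5.

For instance, Wang and Zhou [20] argue that $\mathit{not}\,b$ should follow from $b\vee l\leftarrow\mathit{not}\,p$ and $l\vee p\leftarrow$. The replica of this program along a cycle of length two has the answer set $\{b_0,p_0,l_1\}$. So that conclusion is incompatible with P4 and P5 together.

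### 6.4 Transformations for Answer Sets

Transformation T8 comes from [2], where the stable semantics is characterized by partial evaluation among semantics given by two-valued models. Transformations that preserve strong or uniform equivalence are studied in [9], and Wong [21] gives complete inference rules for the consequence relation underlying strong equivalence. Theorem 5.3 concerns ordinary and visible equivalence, which are not preserved when rules are added to both programs. We know of no earlier calculus of this kind that is complete for them.

## 7 Conclusion

For finite propositional programs, the static semantics is what D-WFS becomes when the introduction of auxiliary names is required to be harmless. The resulting calculus is complete and has canonical forms. Together with soundness for answer sets and replication, it leaves no other choice of semantics for the queries considered here.

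Replication is the one postulate that we have added to the familiar ones, and it is used only for the upper bound. Our conversions use transformations in both directions and may be very long, so we make no claim about efficiency. We leave open whether T1–T7 are complete for having the same Kripke models on functional frames, and whether replication along frames of bounded size suffices in Theorem 4.3.

## References

1. C. Aravindan and P. M. Dung. On the correctness of unfold/fold transformation of normal and extended logic programs. *J. Logic Programming* 24, 1995.
2. S. Brass and J. Dix. Characterizations of the disjunctive stable semantics by partial evaluation. *J. Logic Programming* 32, 1997.
3. S. Brass and J. Dix. Characterizations of the disjunctive well-founded semantics: confluent calculi and iterated GCWA. *J. Automated Reasoning* 20, 1998.
4. S. Brass and J. Dix. Semantics of (disjunctive) logic programs based on partial evaluation. *J. Logic Programming* 40, 1999.
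5. S. Brass, J. Dix, B. Freitag and U. Zukowski. Transformation-based bottom-up computation of the well-founded model. arXiv:cs/0011013.
6. S. Brass, J. Dix, I. Niemelä and T. C. Przymusinski. On the equivalence of the static and disjunctive well-founded semantics and its computation. *Theoretical Computer Science* 258, 2001.
7. S. Brass, J. Dix and T. C. Przymusinski. Super logic programs. arXiv:cs/0010032.
8. S. Costantini and G. A. Lanzarone. Static semantics as program transformation and well-founded computation. In *Non-Monotonic Extensions of Logic Programming*, Springer, 1995.
9. T. Eiter, M. Fink, H. Tompits and S. Woltran. Simplifying logic programs under uniform and strong equivalence. In *Proc. LPNMR-7*, 2004.
10. M. Gelfond and V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 1991.
11. J. Heyninck, O. Arieli and B. Bogaerts. Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. arXiv:2211.17262.
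12. T. Janhunen and E. Oikarinen. Automated verification of weak equivalence within the SMODELS system. arXiv:cs/0608099.
13. D. B. Kemp, D. Srivastava and P. J. Stuckey. Bottom-up evaluation and query optimization of well-founded models. *Theoretical Computer Science* 146, 1995.
14. M. Knorr and P. Hitzler. A comparison of disjunctive well-founded semantics. Technical report, AIFB, University of Karlsruhe, 2006.
15. Y. Lierler. Strong equivalence and program structure in arguing essential equivalence between logic programs. arXiv:1901.09127.
16. J. W. Lloyd and R. W. Topor. Making Prolog more expressive. *J. Logic Programming* 1, 1984.
17. T. C. Przymusinski. Static semantics for normal and disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 14, 1995.
18. H. Tamaki and T. Sato. Unfold/fold transformation of logic programs. In *Proc. ICLP*, 1984.
19. A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *J. ACM* 38, 1991.
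20. K. Wang and L. Zhou. Comparisons and computation of well-founded semantics for disjunctive logic programs. arXiv:cs/0301010.
21. K.-S. Wong. Sound and complete inference rules for SE-consequence. *J. Artificial Intelligence Research* 31, 2008.

## Appendix A. Minimal Models and Kripke Models

Every model of a finite positive program contains a minimal model, and minimal models consist of head atoms. We use both facts without comment.

*Proof of Proposition 2.5.* Put $\Phi=\Omega\circ\Pi$. Then $\Phi(X)$ is the union of the sets $\mathrm{Min}(P,\Delta(Y))$ over all nonempty $Y\subseteq X$.

The labels of a Kripke model form a set $X$ with $X\subseteq\Phi(X)$. Conversely, a nonempty $X$ with this property is finite and carries a Kripke model: label each $M\in X$ by itself, and let its successors be a set $Y$ witnessing $M\in\Phi(X)$. Hence $O(P)$ is the greatest fixed point of $\Phi$.

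The operators $\Omega$ and $\Pi$ are monotone, and they map fixed points of one composite to fixed points of the other. Therefore $O(P)=\Omega(\mathcal N^\diamond)$ and $\mathcal N^\diamond=\Pi(O(P))$. Part 1 now follows from Theorem 2.3.

A labelling of a frame is a Kripke model iff all its pairs $(M_w,D_w)$ are among those listed in part 1. Each listed pair $(M,\Delta(Y))$ occurs in some Kripke model: to the model on $O(P)$, add a world with label $M$ and successor set $Y$. This proves part 2.

A disjunction of atoms holds in all reduced models iff it holds in the minimal ones, whose objective parts form $O(P)$. If $p$ lies in no member of $O(P)$, then $p\in D$ for every $D\in\mathcal N^\diamond$. If $p\in M\in O(P)$, then $p\notin\Delta(O(P))$. Moreover $\Delta(O(P))\in\mathcal N^\diamond$, because $M$ is a model of $P/\Delta(O(P))$. This proves part 3. ∎

**Lemma A.1.**

1. *Let $P$ and $Q$ be finite positive programs. If every model of $P$ is a model of $Q$, and every minimal model of $Q$ is a model of $P$, then they have the same minimal models.*
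2. *Let $d$ occur in no head and no positive body of $R$. Let $Z$ be a finite set of rules with head $d$ whose positive bodies do not contain $d$. Then*
$$\mathrm{Min}(R\cup Z,D)=\{M^+:M\in\mathrm{Min}(R,D)\},$$
*where $M^+=M\cup\{d\}$ if $M$ contains the positive body of an active rule of $Z$, and $M^+=M$ otherwise.*

*Proof.* (1) A minimal model of $Q$ is a model of $P$, and any smaller model of $P$ would be a model of $Q$. A minimal model of $P$ contains a minimal model of $Q$. The latter is a model of $P$, so the two are equal.

(2) The sets $M^+$ are pairwise incomparable models of $(R\cup Z)/D$, and every model contains one of them. ∎

Let $\mathrm{cf}(P)$ consist of the conditional facts $A\leftarrow\mathit{Not}\,C$ for which $(A,C)$ is componentwise minimal with the property that every member of $\mathrm{Min}(P,C)$ meets $A$.

**Lemma A.2 (cf. [2, 3]).** *T1–T3 preserve $\mathrm{Min}(P,D)$ for every $D$, and they convert $P$ into $\mathrm{cf}(P)$ within $\mathcal K$. Consequently:*

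1. *Two programs of $\mathcal K$ with the same minimal models under every assumption set are convertible by T1–T3.*
2. *A rule permitted in $\mathcal K$ can be added to $P$ by T1–T3 if, for every $D$ under which it is active, its part $A\leftarrow B$ holds in all members of $\mathrm{Min}(P,D)$.*

*Proof.* T2 and T3 do not change the models of $P/D$. Let $Q$ arise by unfolding the rule $r=A\leftarrow B\wedge\mathit{Not}\,C$ at $b$. Every model of $P/D$ is a model of $Q/D$.

Suppose that $r$ is active and violated by some $M\in\mathrm{Min}(Q,D)$. Then $b\in M$ and $b\notin A$. The set $M\setminus\{b\}$ violates an active rule $s$ of $Q$. The positive body of $s$ lies in $M$, and its head meets $M$ exactly in $b$. Since $b\notin A$, no resolvent has $b$ in its head, so $s\in P$. But then $M$ violates the resolvent of $r$ and $s$, which is active. This is a contradiction, so Lemma A.1(1) applies.

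Now treat the atoms $b$ one after another. Delete all tautologies, and then unfold at $b$ each rule with $b$ in its positive body. The resolvents contain $b$ neither in their heads nor in their positive bodies, and atoms treated earlier do not return to positive bodies. At the end, delete all subsumed rules. These steps stay in $\mathcal K$ and yield a set $F$ of conditional facts, none of which subsumes another.

Every member of $\mathrm{Min}(F,C)$ meets $A$ iff $F$ contains a rule with $A'\subseteq A$ and $C'\subseteq C$. Indeed, if there is no such rule, the head atoms outside $A$ form a model of $F/C$. Hence $F=\mathrm{cf}(P)$.

Claim 1 follows. Claim 2 follows from claim 1 and Lemma A.1(1). ∎

**Lemma A.3 (Soundness).** *On every frame, T1–T5 preserve the set of Kripke models. For T6, deleting $d$ from the labels is a bijection between the Kripke models of the two programs.*

*Proof.* For T1–T3, use Lemma A.2.

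For T4 and T5, take a Kripke model of either program. In the case of T4, no label contains $E$, so $E\in D_w$ for all $w$. In the case of T5, each $w$ has a successor, whose label meets $A'$. So the deleted rule is inactive under $D_w$. In both cases the two programs have the same reduct at every world.

For T6, let $Q$ be the result of eliminating $d$ from $R\cup\mathrm{Def}(d,C)$. By Lemma A.1(2), every Kripke model of $R\cup\mathrm{Def}(d,C)$ has labels of the form $M_w^+$ with $d\notin M_w$. Take any labelling $(M_w)$ without $d$. Let $D_w$ and $D_w^+$ be the assumption sets given by $(M_w)$ and by $(M_w^+)$. They agree on conjunctions without $d$, and $d\in D_w^+$ iff $C\subseteq D_w$. Thus $R/D_w^+=Q/D_w$. By Lemma A.1(2), one labelling is a Kripke model iff the other is. ∎

## Appendix B. Proof of the Transformational Characterization (Theorem 3.1)

We write $\equiv$ for $\equiv_V$. A *new* atom lies outside $V$ and outside the programs at hand.

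Call $D$ *coherent* for $P$ if some member of $\mathrm{Min}(P,\emptyset)$ avoids $D$. Equivalently, some model of $P/\emptyset$ avoids $D$. Subsets of coherent sets are coherent. Let $\mathrm{red}(P)$ be obtained from $\mathrm{cf}(P)$ by deleting every rule $A\leftarrow\mathit{Not}\,C$ in which $C$ is nonempty and not coherent.

**Lemma B.1.** *For every $P\in\mathcal K$ we have $P\equiv\mathrm{red}(P)$. If $\mathrm{Min}(P,D)=\mathrm{Min}(Q,D)$ for $D=\emptyset$ and for all $D$ coherent for $P$, then $\mathrm{red}(P)=\mathrm{red}(Q)$.*

*Proof.* Start from $\mathrm{cf}(P)$ and delete the rules one at a time. This does not change the reduct under $\emptyset$. Let $r=A\leftarrow\mathit{Not}\,C$ be the next rule to be deleted, and let $F$ be the rest of the current program. Take a new atom $f$ and put $F'=F\cup\mathrm{Def}(f,C)$.

Since $C$ is not coherent, every model of $F'/\emptyset$ contains $f$. By Lemma A.2(2), the fact $f\leftarrow$ can be added to any program containing $F'$. Hence
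$$
\begin{aligned}
F\cup\{r\}&\equiv F'\cup\{A\leftarrow\mathit{not}\,f\}\equiv F'\cup\{A\leftarrow\mathit{not}\,f,\ f\leftarrow\}\\
&\equiv F'\cup\{f\leftarrow\}\equiv F'\equiv F.
\end{aligned}
$$
The first and last steps are T6, and the middle step is T5.

For the second claim, note that $P$ and $Q$ have the same coherent sets. Whether $A\leftarrow\mathit{Not}\,C$ lies in $\mathrm{cf}(P)$ depends only on the sets $\mathrm{Min}(P,C')$ with $C'\subseteq C$. If $C$ is empty or coherent, these are the same for $P$ and $Q$. ∎

Now let the atoms of $P$ lie in $V$. Let $\mathcal E$ be the finite set of conjunctions over $V$ that may be negated in $\mathcal K$. Put
$$U(P)=\bigcup\{\mathrm{Min}(P,D): D\text{ is coherent for }P\}.$$
It suffices to take $D\subseteq\mathcal E$ here. Note that $\mathrm{Min}(P,\emptyset)\subseteq U(P)$.

For $C\subseteq\mathcal E$ and $E\in\mathcal E$, say that $C\Rightarrow E$ is *valid* for $P$ if no member of $U(P)$ that avoids $C$ contains $E$. Let $P\langle C\Rightarrow E\rangle$ consist of $P$ together with a copy of each rule containing $\mathit{not}\,E$, in which this literal is replaced by $\mathit{Not}\,C$.

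**Lemma B.2.** *If $C\Rightarrow E$ is valid for $P$, then $P\equiv P\langle C\Rightarrow E\rangle$.*

*Proof.* Take a new atom $d$. Let $R$ consist of $P$ together with a copy of each rule containing $\mathit{not}\,E$, in which this literal is replaced by $\mathit{not}\,d$. Put
$$R_1=R\cup\mathrm{Def}(d,C\cup\{E\}),\qquad R_2=R\cup\mathrm{Def}(d,C).$$
Eliminating $d$ from $R_1$ gives $P$ together with subsumed rules. Eliminating it from $R_2$ gives $P\langle C\Rightarrow E\rangle$. By Lemma B.1, it therefore suffices to show that $\mathrm{Min}(R_1,D)=\mathrm{Min}(R_2,D)$ when $D$ is empty or coherent for $R_1$.

Put $D'=D\cup\{E\}$ if $d\in D$, and $D'=D$ otherwise. Since *every* rule containing $\mathit{not}\,E$ was copied, $R/D=P/D'$. By Lemma A.1(2), $\mathrm{Min}(R_i,D)$ arises from $\mathrm{Min}(P,D')$ by evaluating the respective definition of $d$. By validity, the two definitions agree on $U(P)$. So it remains to show that $\mathrm{Min}(P,D')\subseteq U(P)$.

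This is clear for $D=\emptyset$. Otherwise some $M^+\in\mathrm{Min}(R_1,\emptyset)$ avoids $D$, where $M\in\mathrm{Min}(P,\emptyset)$. If $d\in D$, then $d\notin M^+$, and so $E\not\subseteq M$. Thus $M$ avoids $D'$, and $D'$ is coherent for $P$. ∎

Call $P$ *saturated* if $P\langle C\Rightarrow E\rangle=P$ whenever $C\Rightarrow E$ is valid for $P$. There are only finitely many rules over $V$, and the operation only adds rules. So repeated use of Lemma B.2, with validity always referring to the current program, converts $P$ into a saturated program $P^*\in\mathcal K$ over $V$.

**Lemma B.3.** *Let $P$ be saturated. For coherent $D\subseteq\mathcal E$, put*
$$X_D=\{M\in U(P): M\text{ avoids }D\}.$$
*Then $X_D\ne\emptyset$ and $P/D=P/\Delta(X_D)$. Moreover, $U(P)=O(P)$.*

*Proof.* By coherence, $X_D$ contains a member of $\mathrm{Min}(P,\emptyset)$. Clearly $D\subseteq\Delta(X_D)$, so $P/D\subseteq P/\Delta(X_D)$.

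For each $E\in\Delta(X_D)\cap\mathcal E$, the implication $D\Rightarrow E$ is valid. Take a rule that is active under $\Delta(X_D)$. One at a time, replace its literals $\mathit{not}\,E$ with $E\notin D$ by $\mathit{Not}\,D$. By saturation, every rule obtained in this way belongs to $P$. The last one is active under $D$ and has the same head and positive body. Hence $P/D=P/\Delta(X_D)$.

It follows that $U(P)\subseteq\Phi(U(P))$, with $\Phi$ as in Appendix A. Therefore $U(P)\subseteq O(P)$.

Conversely, let $w$ be a world of a Kripke model. The label of any successor of $w$ is a model of $P/\emptyset$ that avoids $D_w$. So $D_w$ is coherent, and $M_w\in U(P)$. ∎

*Proof of Theorem 3.1.* Choose a saturation $P^*$ and put $\mathrm{res}(P)=\mathrm{red}(P^*)$. Part 1 follows from Lemmas B.1 and B.2. By Lemma A.3, the programs $P$, $P^*$ and $\mathrm{res}(P)$ have the same Kripke models. By Lemma B.3, $U(P^*)=O(P)$.

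*Part 2.* A query evident in $\mathrm{res}(P)$ holds in all its labels, and so belongs to $\mathrm{STATIC}(P)$.

Conversely, let a disjunction $A$ belong to $\mathrm{STATIC}(P)$. Then every member of $\mathrm{Min}(P^*,\emptyset)\subseteq O(P)$ meets $A$. So $\mathrm{res}(P)$ contains a fact $A'\leftarrow$ with $A'\subseteq A$.

Next, suppose that $p\in A$ for some rule $A\leftarrow\mathit{Not}\,C$ of $\mathrm{res}(P)$. By the minimality of $(A,C)$, some $M\in\mathrm{Min}(P^*,C)$ misses $A\setminus\{p\}$, and hence contains $p$. Since $P^*/\emptyset$ has the model $M$, the set $C$ is coherent even if it is empty. Thus $M\in O(P)$, and $\mathit{not}\,p\notin\mathrm{STATIC}(P)$.

*Part 3.* By part 1, (c) implies (a). By Lemma A.3 and Proposition 2.5(2), (a) implies (b), because the labels of $P$ and $Q$ are subsets of $V$.

Assume (b). Then $P^*$ and $Q^*$ have the same Kripke models, and $U(P^*)=U(Q^*)=:O$. By Proposition 2.5,
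$$\mathrm{Min}(P^*,\Delta(Y))=\mathrm{Min}(Q^*,\Delta(Y))\qquad\text{for all }\emptyset\ne Y\subseteq O.\tag{1}$$

If $O=\emptyset$, then neither program has a minimal model under $\emptyset$, and no set is coherent.

If $O\neq\emptyset$, then $\emptyset$ is coherent for both programs, and $X_\emptyset=O$. Lemma B.3 and (1) give $\mathrm{Min}(P^*,\emptyset)=\mathrm{Min}(Q^*,\emptyset)$. Hence the two programs have the same coherent sets $D\subseteq\mathcal E$ and the same sets $X_D$. Lemma B.3 and (1) now give $\mathrm{Min}(P^*,D)=\mathrm{Min}(Q^*,D)$ for all these $D$. The same then holds for every coherent $D$, since only $D\cap\mathcal E$ affects the reducts.

In both cases, Lemma B.1 yields (c). ∎

## Appendix C. Proof of the Axiomatic Characterization (Theorem 4.3)

In the product $G\times H$ of two frames, $(w,h)\to(v,k)$ iff $w\to v$ and $h\to k$.

**Lemma C.1.** *A labelling $(M_{w,h})$ of $G\times H$ by sets of atoms of $P$ is a Kripke model of $P$ iff the sets*
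$$L_h=\bigcup_w (M_{w,h})_w$$
*form a Kripke model of $P[G]$ on $H$. In particular, the answer sets of $P[G]$ correspond to the Kripke models of $P$ on $G$.*

*Proof.* For an assumption set $D$, put $D^{(w)}=\{E: E_v\in D\text{ whenever }w\to v\}$. The program $P[G]/D$ is the union of the programs $(P/D^{(w)})_w$, which have pairwise disjoint atoms. Its minimal models are therefore the unions of one minimal model from each.

For $D=\Delta(\{L_k:h\to k\})$, the set $D^{(w)}$ agrees with $\Delta(\{M_{v,k}: w\to v,\ h\to k\})$ on the conjunctions of $P$. The claim follows. ∎

*Proof of Theorem 4.3.* We use Proposition 2.5(3) throughout. $\mathrm{STATIC}$ satisfies P1 by inspection of the labels, and P2 and P3 by Lemma A.3. It satisfies P5 because answer sets are labels. It satisfies P4 because, by Lemma C.1, the $w$-component of any member of $O(P[G])$ is a copy of a member of $O(P)$.

Let $S$ satisfy P1–P3, and let $q\in\mathrm{STATIC}(P)$. Choose $V$ to contain the atoms of $P$ and $q$. By Theorem 3.1, $P\equiv_V\mathrm{res}(P)$ and $q$ is evident in $\mathrm{res}(P)$. Hence $q\in S(P)$.

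Let $S$ satisfy P4 and P5, and let $q\notin\mathrm{STATIC}(P)$. Then $q$ fails at a world $w$ of a Kripke model on some frame $G$. By Lemma C.1, $q_w$ fails in an answer set of $P[G]$, which is a program of $\mathcal K$. By P5, $q_w\notin S(P[G])$. By P4, $q\notin S(P)$. ∎

*Proof of Proposition 4.4.* The empty semantics violates only P1. The semantics that accepts every query violates only P5.

Cautious answer set reasoning satisfies P1 and P5, and it satisfies P2 and P3 by Lemma A.3. It violates P4. Indeed, $p\leftarrow\mathit{not}\,p$ has no answer set and so entails $p$, while its replica along a cycle of length two has the answer set $\{p_1\}$.

For a selection $\mathcal T$ of the transformations T1–T6, let $q\in S_{\mathcal T}(P)$ iff $P$ can be converted by $\mathcal T$, with no abbreviation atom in $q$, into a program in which $q$ is evident. This semantics satisfies P1 and is invariant under $\mathcal T$. It is weaker than $\mathrm{STATIC}$, so it satisfies P5.

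It also satisfies P4. Give new names to the copies of any further atoms used in the conversion. Each step on $P$ can then be performed on $P[G]$, one copy at a time. For T4, all the literals $\mathit{not}\,p_v$ are removed in turn. For T5 in copy $w$, use the fact $A'_v$ for some successor $v$ of $w$. Finally, if $q$ is evident in $Q$, then $q_w$ is evident in $Q[G]$.

For $\mathcal T=\{\mathrm{T1},\dots,\mathrm{T5}\}$, this semantics is D-WFS. It violates P3 by Example 2.8 and the normal form theorem recalled in Section 6.1.

For $\mathcal T=\{\mathrm{T6}\}$, it does not derive $\mathit{not}\,p$ from $p\leftarrow p$, since steps with $d\neq p$ never remove this rule. It does derive $\mathit{not}\,p$ from the empty program, so it violates P2. ∎

## Appendix D. Proofs of the Results on Distributivity and Answer Sets

We write $\approx$ for convertibility by T1–T7 in which all abbreviation atoms lie outside a fixed finite set of protected atoms.

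Let $V$ be a finite set of atoms, and let $\rho$ be a set of pairs of subsets of $V$. Define
$$O_0=2^V,\qquad O_{n+1}=\{M:(N,M)\in\rho\text{ for some }N\in O_n\}.$$
This sequence decreases and becomes constant, with value $O_\infty$. For an assumption set $D$, put $N_D=\{p\in V:p\notin D\}$.

The following lemma strengthens Lemma A.2(2). A rule now has to hold only under those assumptions that survive $n$ rounds.

**Lemma D.1.** *Let $R$ be a program and let $n\ge0$. Let $r$ be a rule $A\leftarrow B\wedge\mathit{Not}\,C$, where $C\subseteq V$ is a set of atoms. Suppose that the following hold for every program $R'$ obtained from $R$ by adding rules with head $A$ and positive body $B$, for every $D$, and for every $M\in\mathrm{Min}(R',D)$:*

- *(a) $(N_D,M\cap V)\in\rho$;*
- *(b) if $N_D\in O_n$ and $N_D\cap C=\emptyset$, then $M$ satisfies $A\leftarrow B$.*

*Then $R\approx R\cup\{r\}$.*

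*Proof.* We use induction on $n$, for all $R$ and $r$ at once. The case $n=0$ is Lemma A.2(2).

Let $n\geq1$. For $N\subseteq V\setminus C$, put
$$r_N\;=\;A\leftarrow B\wedge\mathit{Not}\,(V\setminus N).$$
This rule is active under $D$ iff $N_D\subseteq N$. We add the rules $r_N$ in order of increasing size of $N$. The last one is $r$, and it subsumes the others, which can then be removed by T3.

Let $R'$ be the current program and let $r_N$ be the next rule. Then $R'$ contains $r_{N'}$ for every proper subset $N'$ of $N$.

*Case 1: $N\in O_n$.* Let $r_N$ be active under $D$, and let $M\in\mathrm{Min}(R',D)$. If $N_D\ne N$, then $M$ satisfies $A\leftarrow B$ because $r_{N_D}\in R'$ is active. If $N_D=N$, it does so by (b). Hence Lemma A.2(2) adds $r_N$.

*Case 2: $N\notin O_n$.* Take a new atom $d$, and put
$$R_0=R'\cup\{A\leftarrow B\wedge\mathit{not}\,d\},\qquad R_1=R_0\cup\mathrm{Def}(d,V\setminus N).$$
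By T6, $R_1\approx R'\cup\{r_N\}$.

We check the hypotheses of the lemma for $R_1$, the rule $d\leftarrow N$, and $n-1$. Extend $R_1$ by any rules with head $d$ and positive body $N$, and let $M$ be a minimal model of the result under $D$. By Lemma A.1(2), $M\setminus\{d\}\in\mathrm{Min}(R_0,D)$. Since $R_0$ is one of the extensions of $R$ covered by our assumption, (a) holds.

If $N_D\in O_{n-1}$, then (a) gives $M\cap V\in O_n$, and so $M\cap V\neq N$. Thus, if $N\subseteq M$, then $M$ contains an atom of $V\setminus N$, and hence contains $d$. This is (b).

By the induction hypothesis and T6,
$$R_1\approx R_1\cup\{d\leftarrow N\}\approx R'\cup\Big\{A\leftarrow B\wedge\mathit{Not}\,(V\setminus N)\wedge\mathit{not}\big(\textstyle\bigwedge N\big)\Big\}.$$
Splitting the last literal by T7 gives the rules $r_{N\setminus\{p\}}$ with $p\in N$, all of which already belong to $R'$. Therefore $R'\cup\{r_N\}\approx R'$. ∎

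*Proof of Theorem 5.2.* A conjunction fails in a single interpretation iff one of its atoms does. So T7 preserves Kripke models on functional frames. The one-point frame is functional, and so are products of functional frames. The proof of Theorem 4.3 therefore shows that $\mathrm{DIST}$ satisfies the stated postulates and is the strongest semantics as claimed.

It remains to convert $P$, for a given $q\in\mathrm{DIST}(P)$, into a program in which $q$ is evident. By T7, we may assume that $P$ negates only atoms. Let $V$ contain the atoms of $P$ and $q$, and protect $V$. Let $\rho$ consist of the pairs $(N,M)$ such that $M$ is a minimal model of $P^N$.

For each $M\in O_\infty$, choose a successor $N\in O_\infty$ with $(N,M)\in\rho$. If $O_\infty\neq\emptyset$, this gives a Kripke model on a functional frame. Hence $q$ holds in every member of $O_\infty$.

Take new atoms $p^\circ$ for $p\in V$. Let $P^\circ$ be the renamed copy of $P$, and put $L=\{p\leftarrow p^\circ:p\in V\}$. Using T6 backwards, add the rules $p^\circ\leftarrow p$ to $P$ and replace each $\mathit{not}\,p$ by $\mathit{not}\,p^\circ$. Under any $D$, both the resulting program and $P^\circ\cup L$ have as minimal models the sets $M\cup M^\circ$, where $M\in\mathrm{Min}(P,\{p:p^\circ\in D\})$. By Lemma A.2(1), $P\approx P^\circ\cup L$.

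We apply Lemma D.1 to $V^\circ$ and the renamed relation $\rho^\circ$, with $n$ so large that $O_n=O_\infty$. Consider any program consisting of $P^\circ$ and rules with heads contained in $V$ and positive bodies contained in $V^\circ$. Decreasing the $V^\circ$-part of a model keeps the latter rules true. So the $V^\circ$-part of a minimal model under $D$ is a minimal model of $P^\circ/D$, which gives (a). Under the premise of (b), this part lies in $O_\infty^\circ$.

If $q$ is a disjunction $A$, take $R=P^\circ\cup L$, and let $r$ be the fact $A\leftarrow$. The $V^\circ$-part meets $A^\circ$, so (b) holds by $L$. Thus $P\approx R\cup\{r\}$, where $q$ is evident.

If $q$ is $\mathit{not}\,p$, let $r$ be $p\leftarrow p^\circ$, and take $R=(P^\circ\cup L)\setminus\{r\}$. The $V^\circ$-part does not contain $p^\circ$, so (b) holds. Thus $P\approx R$, where $p$ occurs in no head. ∎

*Proof of Theorem 5.3.* By Lemma A.3 on the one-point frame, T1–T6 induce bijections between answer sets that preserve the intersection with $V$. T7 does not change any reduct $P^N$. If a rule deleted by T8 contributes to $P^N$, then $p\notin N$, so that contribution holds in every subset of $N$. Hence T8 preserves answer sets as well. This proves that 1 implies 2.

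For the converse, first suppose that $P$ and $Q$ have the same set $\mathcal A$ of answer sets. Enlarge $V$ to contain all their atoms, and protect it. By T7, we may assume that both programs negate only atoms. Put
$$
\begin{aligned}
K_1&=\{\leftarrow p\wedge\mathit{not}\,p\;:\;p\in V\},\\
K_2&=\{\leftarrow B\;:\;B\subseteq V\text{ is contained in no member of }\mathcal A\}.
\end{aligned}
$$
We convert $P$ into $P\cup Q\cup K_1\cup K_2$ in three steps. By symmetry, this suffices.

*Step 1.* Add $K_1$ by using T8 backwards.

*Step 2.* Let $\rho$ consist of the pairs $(N,M)$ such that $M\subseteq N$ and $M$ is a minimal model of $P^N$. Adding constraints to a program can only remove minimal models. So every program consisting of $P\cup K_1$ and further constraints satisfies condition (a) of Lemma D.1.

We claim that $O_\infty\subseteq\mathcal A$. Otherwise, take a largest $M\in O_\infty\setminus\mathcal A$, and choose $N\in O_\infty$ with $(N,M)\in\rho$. Since $M$ is not an answer set, $M\neq N$. Thus $N$ is larger than $M$, and so $N\in\mathcal A$. But its proper subset $M$ is a model of $P^N$, a contradiction.

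Every member of $\mathcal A$ satisfies $K_2$. So Lemma D.1, with $n$ such that $O_n=O_\infty$, adds the constraints of $K_2$ one at a time.

*Step 3.* Now let $\rho$ consist of the pairs $(N,M)$ such that $M\subseteq N$, $M$ is a model of $P^N$, and $M$ is contained in a member of $\mathcal A$. Every program containing $P\cup K_1\cup K_2$ satisfies (a) for this relation.

Let $N\in O_1$ and $(N,M)\in\rho$. Then $M\subseteq N\subseteq J$ for some $J\in\mathcal A$, and $M$ is a model of $P^N\supseteq P^J$. Since $J$ is a minimal model of $P^J$, we get $M=N=J$. As $J$ is also an answer set of $Q$, the set $M$ is a model of $Q^N$. So (b) holds with $n=1$ for every rule of $Q$, and Lemma D.1 adds these rules one at a time.

Finally, return to the original $V$, and let $f$ be a bijection as in condition 2. Suppose first that $P$ and $Q$ share no atom outside $V$. For each atom $h\notin V$ of $Q$, use T6 backwards to add to $P$ the definition
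$$\mathrm{Def}\big(h,\{M: M\text{ is an answer set of }P\text{ and }h\in f(M)\}\big).$$
The answer sets of $P$ form an antichain, because $M\subseteq N$ implies $P^N\subseteq P^M$. By Lemma A.1(2), the extended program therefore has exactly the answer sets $M\cup f(M)$. Extending $Q$ in the same way, using $f^{-1}$, gives a program with the same answer sets. The case already proved joins the two extensions.

In general, rename the atoms of $P$ outside $V$ to new atoms. The resulting program shares no atom outside $V$ with either $P$ or $Q$, and it satisfies condition 2 with each of them. So it is convertible into both. ∎
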